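# Prescribed convergence regions for the accelerated normal and skew-Hermitian splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accelerated normal and skew-Hermitian splitting (ANSS) iteration of Toutounian and Hezari for positive definite systems has two parameters, α ≥ 0 and β > 0. It is known to converge when β lies in an interval determined by α and by spectral bounds. We study what the true set of convergent parameters can be. Let ρ be the spectral radius of the iteration matrix. On a compact parameter set, a continuous function is a uniform limit of positive multiples of ρ − 1, for matrices of unrestricted order, if and only if it is nonpositive where α = β. Hence convergence and divergence can be prescribed on any two disjoint compact sets, provided that the divergence set avoids this line. For fixed α > 0, the possible sets of convergent β are exactly the finite unions of open intervals whose union contains α. For complex matrices of order n, the largest number of these intervals is n²/2 + O(n), and the largest number of components of the convergence region in the (α, β)-plane has order n⁴. Most of our examples have ρ close to 1, and we prove that narrow intervals of divergence force this.

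**Keywords:** Normal matrix; Skew-Hermitian matrix; Splitting iteration method; Convergence region; Spectral radius.

## 1 Introduction

Consider the linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb C^{n\times n}$ is positive definite, meaning that $A+A^*$ is Hermitian positive definite. Write $A=N+S$ with $N$ normal and $S$ skew-Hermitian. Toutounian and Hezari [13] studied the following scheme.

**The ANSS iteration method.** Fix $\alpha\ge0$ and $\beta>0$. Starting from $x^{(0)}$, solve successively

$$\begin{cases}(\alpha I+N)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\ (\beta I+S)x^{(k+1)}=(\beta I-N)x^{(k+\frac12)}+b.\end{cases} \tag{2}$$

For $\alpha=\beta$ this is the NSS method of Bai, Golub and Ng [2], which extends their HSS method [1] and always converges. For Hermitian $N$ it is the AHSS method of Li, Huang and Liu [10].

It is shown in [13] that the spectral radius of the iteration matrix is at most

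$$\delta(\alpha,\beta)=\max_{\lambda}\frac{|\beta-\lambda|}{|\alpha+\lambda|}\;\max_{\sigma}\sqrt{\frac{\alpha^2+\sigma^2}{\beta^2+\sigma^2}},$$

where $\lambda$ runs over the eigenvalues of $N$ and $\sigma$ over the singular values of $S$. From this bound the authors derive, for each $\alpha$, an interval of convergent $\beta$. Yin and Dou [16] bound the spectral radius of a generalized preconditioned HSS method. Recently, Briceño-Arias, Roldán and Taylor [3] determined the pairs of step sizes for which the analogous nonlinear iteration converges for all operators with given cocoercivity constants.

Such guarantees hold for a whole class of problems, and the regions they describe are simple. Squaring, clearing denominators and cancelling $\alpha+\beta$ shows that $\delta(\alpha,\beta)<1$ if and only if

$$2(\alpha\beta+\sigma^2)\operatorname{Re}\lambda+(\beta-\alpha)(|\lambda|^2-\sigma^2)>0\quad\text{for all }\lambda,\sigma. \tag{3}$$

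This condition defines an interval of $\beta$ for each $\alpha$, and a convex set in the variables $\alpha\beta$ and $\beta-\alpha$. No test that uses only the eigenvalues of $N$ and $S$ can certify more, because suitably ordered diagonal matrices with these eigenvalues attain $\delta$.

Any further improvement must therefore concern the true convergence region of an individual splitting. One might hope that this region is at least connected, or that the convergent $\beta$ still form an interval. We show that, on compact parameter sets and up to approximation, the only restriction on its shape is the convergence of NSS on the line $\alpha=\beta$ (Theorem 2.1). For fixed $\alpha>0$ we characterize the possible sets of $\beta$ exactly (Theorem 2.2). We then find how fast the number of components can grow with $n$ (Theorem 2.3), and bound the height of a narrow peak of the spectral radius (Theorem 2.4).

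The question is in the spirit of the theorem of Greenbaum, Pták and Strakoš [7] on GMRES convergence curves. Disconnected stability regions are familiar in control theory [4, 5, 8], and our upper bounds on the number of components use the standard Kronecker sum argument from that subject [12]. Those examples do not have the structure of (2). Our main tool, Lemma 2.3, embeds a large family of matrix pencils in that structure by second-order perturbation theory [9]. Lemma 2.5 uses a mechanism known in physics from Friedrich and Wintgen [6]: two modes of equal frequency that share one damping channel have an undamped combination.

Section 2 contains the lemmas and the four theorems. Section 3 works out an example of order two, and Section 4 draws conclusions.

## 2 The Convergence Region of the ANSS Method

We call $(N,S)$ an *admissible pair* if $N$ is normal, $S$ is skew-Hermitian and $A=N+S$ is positive definite. The last condition says that the eigenvalues of $N$ have positive real parts. The iteration matrix of (2) is

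$$M(\alpha,\beta)=(\beta I+S)^{-1}(\beta I-N)(\alpha I+N)^{-1}(\alpha I-S),$$

and we write $\rho(\alpha,\beta)$ for its spectral radius. With $\Pi=[0,\infty)\times(0,\infty)$, put

$$\mathcal R=\{(\alpha,\beta)\in\Pi:\rho(\alpha,\beta)<1\},\qquad \mathcal R_\alpha=\{\beta>0:\rho(\alpha,\beta)<1\}.$$

By (3), $(\alpha,\alpha)\in\mathcal R$ for all $\alpha>0$. We use the variables

$$u=\alpha\beta,\qquad t=\frac{\beta-\alpha}{2},\qquad s=\frac{\alpha+\beta}{2}=\sqrt{u+t^2}.$$

The map $(\alpha,\beta)\mapsto(u,t)$ is a homeomorphism of $\Pi$ onto $\{u>0\}\cup\{u=0,\ t>0\}$. For a square matrix $F$, let $\ell(F)$ be the smallest real part of its eigenvalues.

Four operations preserve admissibility.

* *Direct sums.* The function $\rho$ of a direct sum is the maximum of those of the summands.
* *Scaling.* Multiplying $N,S,\alpha,\beta$ by one positive number leaves $M$ unchanged.
* *Passing to real matrices.* Replace $N$ and $S$ according to $X\mapsto\begin{pmatrix}\operatorname{Re}X&-\operatorname{Im}X\\ \operatorname{Im}X&\operatorname{Re}X\end{pmatrix}$, with entrywise real and imaginary parts. A fixed unitary similarity takes this matrix to $X\oplus\overline X$. Thus the order doubles and $\rho$ is unchanged.
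* *Inversion.* If $S$ is nonsingular, then $(P,Z)=(N^{-1},S^{-1})$ is admissible, and the function $\rho$ of $(N,S)$ satisfies
$$\rho(\alpha,\beta)=\rho\big((I-\beta P)(I+\alpha P)^{-1}(I-\alpha Z)(I+\beta Z)^{-1}\big). \tag{4}$$
For $\alpha>0$, this is the spectral radius for the pair $(P,Z)$ at $(1/\alpha,1/\beta)$.

We begin with five lemmas.

**Lemma 2.1.** *For an admissible pair, let*

$$G=A^{-1}W,\qquad W=uI+t(N-S)+NS.$$

*Then $\rho(\alpha,\beta)<1$ if and only if $\ell(G)>0$.*

*Proof.* Expansion gives $(\alpha I+N)(\beta I+S)=W+sA$ and $(\beta I-N)(\alpha I-S)=W-sA$. Hence $M=(G+sI)^{-1}(G-sI)$. Since $s>0$, we have $|\lambda-s|<|\lambda+s|$ exactly when $\operatorname{Re}\lambda>0$. □

**Lemma 2.2.** *Let $J$ be a nonempty interval, possibly a single point, that is closed in $(0,\infty)$ and does not contain $1$. There is a real admissible pair of order two, with $N$ symmetric, for which $\mathcal R_1=(0,\infty)\setminus J$.*

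*Proof.* Take $N=\operatorname{diag}(p,q)$ and $S=\begin{pmatrix}0&\sigma\\-\sigma&0\end{pmatrix}$ with $p,q,\sigma>0$. Then $\det A>0$, and

$$\begin{aligned}\det A\cdot\det G&=(u+tp)(u+tq)+\sigma^2(t-p)(t-q),\\ \det A\cdot\operatorname{tr}G&=(p+q)(u+\sigma^2)+2t(pq-\sigma^2).\end{aligned} \tag{5}$$

As $G$ is real, $\ell(G)>0$ if and only if both expressions are positive. For $\alpha=1$ we have $u=\beta=1+2t$ and $t>-\frac12$. By inversion it suffices to treat $J\subset(1,\infty)$.

Suppose that $J=[1+2t_1,\infty)$. Take $p=q<t_1$. The first expression in (5) is then positive. The second is affine in $t$ and positive at $t=0$. It vanishes at $t_1$ if we choose

$$\sigma^2=\frac{p(1+2t_1)+t_1p^2}{t_1-p}.$$

Suppose next that $J=[1+2t_1,1+2t_2]$, where $0<t_1\le t_2$. Put $q=1/\varepsilon$ and multiply both expressions in (5) by $\varepsilon$. Their coefficients, as polynomials in $t$, are smooth in $(p,\sigma^2,\varepsilon)$. At $\varepsilon=0$ the expressions become

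$$(2+p)t^2+(1-\sigma^2)t+\sigma^2p\qquad\text{and}\qquad 1+\sigma^2+2(1+p)t.$$

The roots of the quadratic have sum $\Sigma=(\sigma^2-1)/(2+p)$ and product $p/(2+p)+p\Sigma$. For fixed $\Sigma>0$, the product increases from $0$ to $\infty$ with $p$ and has positive derivative. We can therefore choose $p,\sigma^2>0$ so that the sum is $t_1+t_2$ and the product is $t_1t_2$. The Jacobian of these two quantities with respect to $(p,\sigma^2)$ is nonsingular. By the implicit function theorem, the same sum and product can be attained for all small $\varepsilon>0$. Then $\det G\le0$ exactly for $t\in[t_1,t_2]$.

At $\varepsilon=0$ we have $p\Sigma<t_1t_2<\Sigma^2$, so $p<\Sigma<\sigma^2$. The second expression thus has positive slope and the positive value $\sigma^2-p$ at $t=-\frac12$. Both properties persist for small $\varepsilon$, so $\operatorname{tr}G>0$ for all $\beta>0$. □

The next lemma is the main construction.

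**Lemma 2.3.** *For $j=1,\dots,L$, let $X_j,E_j$ be Hermitian of order $n_j$ and let $\Psi_j\in\mathbb C^{n_j\times r}$. For $j\ne k$, let $D_{jk}=D_{kj}^*\in\mathbb C^{n_j\times n_k}$. Define*

$$F_j=\Psi_j\Psi_j^*+iX_j-tE_j+i\sum_{k\ne j}\Big(\frac{j^2t^2}{k-j}-\frac{ju}{4}\Big)D_{jk}D_{jk}^*. \tag{6}$$

*For every compact $Q\subset\Pi$ there are admissible pairs of order $n_1+\dots+n_L+r$, indexed by $\varepsilon>0$, whose spectral radii $\rho_\varepsilon$ satisfy*

$$\frac{1-\rho_\varepsilon(\alpha,\beta)}{\varepsilon^3}\longrightarrow(\alpha+\beta)\min_j\ell(F_j)\qquad(\varepsilon\to0) \tag{7}$$

*uniformly on $Q$.*

*Proof.* The right side of (4) is defined and continuous whenever $P$ is normal with spectrum in the closed right half-plane and $Z$ is skew-Hermitian. Denote it by $\hat\rho(P,Z)$. For small $\kappa>0$, the pair $\big((P+\kappa I)^{-1},(Z+i\kappa I)^{-1}\big)$ is admissible. Its spectral radius tends to $\hat\rho(P,Z)$ uniformly on $Q$ as $\kappa\to0$. It therefore suffices to prove (7) with $\rho_\varepsilon$ replaced by $\hat\rho(\varepsilon P,\varepsilon Z)$, for such matrices $P,Z$ depending on $\varepsilon$. Afterwards we choose $\kappa$ so that the additional error is at most $\varepsilon^4$.

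Let $D=(D_{jk})$ with $D_{jj}=0$, and put

$$K=\bigoplus_j jI_{n_j},\qquad E=\bigoplus_j\frac{E_j}{j},\qquad \Xi=\bigoplus_j\big(X_j-j\Psi_j\Psi_j^*\big).$$

Let $\Phi$ have the block rows $\Phi_j=\sqrt{1+j^2}\,\Psi_j$. Define

$$P=\begin{pmatrix}\frac i2(K+D+\varepsilon E)&0\\0&I_r\end{pmatrix},\qquad Z=\begin{pmatrix}\frac i2(K-D-\varepsilon E)+i\varepsilon^2\Xi&-\varepsilon\Phi\\ \varepsilon\Phi^*&0\end{pmatrix}.$$

The matrix $P$ is the direct sum of a skew-Hermitian matrix and an identity, and $Z$ is skew-Hermitian. Put

$$T=P+Z=\begin{pmatrix}iK+i\varepsilon^2\Xi&-\varepsilon\Phi\\ \varepsilon\Phi^*&I_r\end{pmatrix},\qquad B=I-\varepsilon t(P-Z)+\varepsilon^2uPZ.$$

Then

$$(I+\varepsilon\alpha P)(I+\varepsilon\beta Z)=B+\varepsilon sT,\qquad (I-\varepsilon\beta P)(I-\varepsilon\alpha Z)=B-\varepsilon sT.$$

For small $\varepsilon$, it follows that $\hat\rho(\varepsilon P,\varepsilon Z)$ is the largest modulus of the numbers $\mu=(1-\varepsilon s\theta)/(1+\varepsilon s\theta)$, where $\theta$ runs over the eigenvalues of $B^{-1}T$. These numbers satisfy

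$$|\mu|^2=1-\frac{4\varepsilon s\operatorname{Re}\theta}{|1+\varepsilon s\theta|^2}. \tag{8}$$

Since $B^{-1}T\to iK\oplus I_r$, exactly $n_j$ eigenvalues tend to $ij$, and $r$ eigenvalues tend to $1$.

Fix $j$ and set $\theta=ij+\varepsilon^2\nu$. Uniformly on $Q$ and for bounded $\nu$, the blocks of $T-\theta B$ are as follows.

* The $(j,j)$ block is
$$\varepsilon^2\Big[i\Xi_{jj}-tE_j+\frac{iju}{4}\big(j^2I-(D^2)_{jj}\big)-\nu I\Big]+O(\varepsilon^3).$$
Here we used that $D$ and $DK-KD$ have zero diagonal blocks.
* For $k\ne j$, the $(j,k)$ and $(k,j)$ blocks are $-\varepsilon jtD_{jk}+O(\varepsilon^2)$ and $-\varepsilon jtD_{jk}^*+O(\varepsilon^2)$.
* The blocks joining $j$ to the last $r$ coordinates are $-\varepsilon\Phi_j+O(\varepsilon^2)$ and $\varepsilon\Phi_j^*+O(\varepsilon^2)$.
* The principal submatrix complementary to the $(j,j)$ block is
$$\bigoplus_{k\ne j}i(k-j)I_{n_k}\oplus(1-ij)I_r+O(\varepsilon),$$
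which has a bounded inverse.

Eliminating this last submatrix adds to the $(j,j)$ block the term

$$\varepsilon^2\Big[i\sum_{k\ne j}\frac{j^2t^2}{k-j}D_{jk}D_{jk}^*+\frac{\Phi_j\Phi_j^*}{1-ij}\Big]+O(\varepsilon^3).$$

We have $i\Xi_{jj}+\Phi_j\Phi_j^*/(1-ij)=\Psi_j\Psi_j^*+iX_j$ and $(D^2)_{jj}=\sum_{k\ne j}D_{jk}D_{jk}^*$. Consequently

$$\varepsilon^{-2n_j}\det\big(T-(ij+\varepsilon^2\nu)B\big)\longrightarrow c_j\det\Big(F_j+\frac{ij^3u}{4}I-\nu I\Big),$$

with a constant $c_j\ne0$, uniformly on $Q$ and for bounded $\nu$.

Apply Hurwitz's theorem along any sequence $\varepsilon\to0$ and any convergent sequence of points of $Q$. It shows that the real parts of the $n_j$ eigenvalues near $ij$, divided by $\varepsilon^2$, tend to the real parts of the eigenvalues of $F_j$ at the limit point. By compactness and (8), the largest corresponding $|\mu|$ is

$$1-2s\varepsilon^3\ell(F_j)+o(\varepsilon^3)$$

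uniformly on $Q$. The $r$ eigenvalues near $1$ give $|\mu|=1-2s\varepsilon+o(\varepsilon)$. They do not affect the maximum, because $s$ is bounded away from zero on $Q$. This proves (7). □

**Lemma 2.4.** *Let $E,Y_1,Y_2$ be Hermitian, let $C+C^*$ be positive semidefinite, and put*

$$F=C-tE+iuY_1+it^2Y_2. \tag{9}$$

*For every compact $Q\subset\Pi$ there are admissible pairs such that $\varepsilon^{-3}(1-\rho_\varepsilon)\to(\alpha+\beta)\ell(F)$ uniformly on $Q$.*

*Proof.* Use Lemma 2.3 with $L=3$ and with $n_1,n_2,n_3,r$ all equal to the order of $F$. Choose $\Psi_2,X_2$ so that $\Psi_2\Psi_2^*+iX_2=C$, and let $E_2=E$. For sufficiently large $c$ we may take

$$D_{21}=\big(cI-Y_1-\tfrac18Y_2\big)^{1/2},\qquad D_{23}=\big(cI-Y_1+\tfrac18Y_2\big)^{1/2},\qquad D_{13}=0.$$

For $j=2$, the coefficients in the sum (6) are $-4t^2-u/2$ and $4t^2-u/2$. Thus $F_2=F-icuI$ and $\ell(F_2)=\ell(F)$.

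For $j=1,3$, take $X_j=E_j=0$ and $\Psi_j=\sqrt d\,I$, where $d>\max_Q|\ell(F)|$. Then $F_j-dI$ is skew-Hermitian, so $\ell(F_j)=d$. The minimum in (7) is therefore $\ell(F)$. □

**Lemma 2.5.** *Let $m\ge2$, $e=(1,\dots,1)^T\in\mathbb R^m$ and $\Delta=\operatorname{diag}(1,\dots,m)$. For every nonempty open interval $J$ there is a real diagonal matrix $X$ such that*

$$a(h)=\ell(ee^T+iX+ih\Delta)$$

*is nonnegative on $\mathbb R$ and has exactly $m(m-1)/2$ zeros, all in $J$.*

*Proof.* If $v$ is a unit eigenvector of $ee^T+iX+ih\Delta$, its eigenvalue has real part $|e^Tv|^2$. Hence $a(h)\ge0$, with equality exactly when $X+h\Delta$ has an eigenvector orthogonal to $e$. This happens exactly when two diagonal entries of $X+h\Delta$ coincide.

Choose $h_0\in J$ and real numbers $y_1,\dots,y_m$ that are linearly independent over $\mathbb Q$. Let $X=\operatorname{diag}(-kh_0-\kappa y_k)_{k=1}^m$. Entries $k$ and $l$ coincide at

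$$h=h_0+\kappa\,\frac{y_l-y_k}{l-k}.$$

These values differ for different pairs $\{k,l\}$, and they lie in $J$ for small $\kappa>0$. □

We can now describe all possible shapes of the spectral radius as a function of the two parameters, up to scale and approximation.

**Theorem 2.1.** *Let $Q\subset\Pi$ be compact and let $f:Q\to\mathbb R$ be continuous. The following are equivalent.*

*(a) $f(\alpha,\alpha)\le0$ whenever $(\alpha,\alpha)\in Q$.*

*(b) For every $\tau>0$ there are an admissible pair and a number $c>0$ such that*

$$\big|\,c\,(\rho(\alpha,\beta)-1)-f(\alpha,\beta)\big|<\tau\qquad\text{on }Q.$$

*The pair in (b) can be taken real. In particular, if $Q_1,Q_2\subset\Pi$ are disjoint compact sets and $Q_2$ does not meet the line $\alpha=\beta$, then some real admissible pair has $\rho<1$ on $Q_1$ and $\rho>1$ on $Q_2$.*

*Proof.* Since $\rho(\alpha,\alpha)<1$, (b) implies (a).

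Assume (a). Put $g=-f/(\alpha+\beta)$ and $\Gamma=\max_Q|g|$. By Lemma 2.4, it suffices to find, for each $\tau>0$, a matrix function $F$ of the form (9) with $|\ell(F)-g|<\tau$ on $Q$.

Fix $w_0=(\alpha_0,\beta_0)\in Q$, with coordinates $(u_0,t_0)$, and put

$$z=(u-u_0)+i(t^2-t_0^2).$$

In $Q$, this function can vanish only at $(\alpha_0,\beta_0)$ and $(\beta_0,\alpha_0)$. Define a real affine function $x(t)$ as follows. If $t_0=0$, let $x\equiv g(w_0)$. If $t_0\ne0$, let $x(t_0)=g(w_0)$ and $x(-t_0)=\Gamma$. In both cases $x(0)\ge0$, where the first case uses (a). Also $x\ge g$ at every zero of $z$ in $Q$. Thus $z$ has no zero in the compact set

$$Q'=\{w\in Q:\ x\le g-\tau\}.$$

Choose $d\ge0$ so large that $d\ge x$ and $(x+d)/2\ge\Gamma$ on $Q$. Then choose $R>0$ so large that $2R|z|\ge d-x$ on $Q'$. The matrix

$$F_{w_0}=\begin{pmatrix}x(t)&iRz\\ iR\bar z&d\end{pmatrix}$$

has the form (9), with $(C+C^*)/2=\operatorname{diag}(x(0),d)$. Its eigenvalues are

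$$\frac{x+d}{2}\pm\sqrt{\frac{(d-x)^2}{4}-R^2|z|^2}.$$

Hence $\ell(F_{w_0})\ge x$ on $Q$, with equality at $w_0$, and $\ell(F_{w_0})=(x+d)/2\ge g$ on $Q'$. It follows that

$$\ell(F_{w_0})>g-\tau\ \text{ on }Q,\qquad \ell(F_{w_0})=g\ \text{ at }w_0.$$

By continuity, $\ell(F_{w_0})<g+\tau$ on a neighbourhood of $w_0$ in $Q$. Finitely many such neighbourhoods cover $Q$. The direct sum $F$ of the corresponding matrices has the form (9). Since $\ell(F)$ is the minimum over the summands, $|\ell(F)-g|<\tau$ on $Q$.

This proves (b), and passing to real matrices does not change $\rho$. For the last assertion, take $Q=Q_1\cup Q_2$ and $\tau=1$, with $f=-1$ on $Q_1$ and $f=1$ on $Q_2$. □

The experiments in [13] choose the best $\beta$ for each $\alpha$. Theorem 2.1 shows that this choice follows no general pattern. Let $\psi:[\alpha_1,\alpha_2]\to[\beta_1,\beta_2]$ be continuous, with $\alpha_1\ge0$ and $\beta_1>0$, and take $f=|\beta-\psi(\alpha)|-\beta_2$ on the rectangle. For the resulting pair, every minimizer of $\rho(\alpha,\cdot)$ on $[\beta_1,\beta_2]$ lies within $2\tau$ of $\psi(\alpha)$.

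When $\alpha>0$ is fixed, neither compactness nor approximation is needed.

**Theorem 2.2.** *Let $\alpha>0$. A set $U\subset(0,\infty)$ equals $\mathcal R_\alpha$ for some admissible pair if and only if $U$ is a finite union of open intervals and $\alpha\in U$. The pair can be taken real with $N$ symmetric, so the same statement holds for the AHSS method.*

*Proof.* For an admissible pair of order $n$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $G$, and put

$$\varphi(u,t)=\det(G\otimes I+I\otimes\overline G)=\prod_j2\operatorname{Re}\lambda_j\prod_{j<k}|\lambda_j+\bar\lambda_k|^2. \tag{10}$$

Since $G$ is affine in $(u,t)$, this is a real polynomial of degree at most $n^2$. For fixed $\alpha$, it is also a polynomial of degree at most $n^2$ in $\beta$. By Lemma 2.1, it is positive on the open set $\mathcal R_\alpha$, which contains $\alpha$. It vanishes at each boundary point of $\mathcal R_\alpha$ in $(0,\infty)$, because $\ell(G)=0$ there. There are thus finitely many boundary points, which proves necessity.

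For sufficiency, scale so that $\alpha=1$. The complement of $U$ in $(0,\infty)$ is a finite union of intervals of the kind in Lemma 2.2. Take the direct sum of the corresponding pairs. If the complement is empty, take $p=q=\sigma=1$ in (5). □

This construction spends two dimensions on each gap. Lemma 2.3 produces many more gaps in a given order.

**Theorem 2.3.** *Among complex admissible pairs of order $n\ge5$, let $c_1(n)$ be the largest number of components of $\mathcal R_\alpha$ for a fixed $\alpha>0$, and let $c_2(n)$ be the largest number of components of $\mathcal R$. Put $m=\lfloor(n-1)/2\rfloor$. Then*

*(a)* $\quad 2m(m-1)+1\le c_1(n)\le \dfrac{n^2}{2}+1$;

*(b)* $\quad\Big(\dfrac{m(m-1)}2-1\Big)^2\le c_2(n)\le24(n^2+1)^2$.

*In particular, $c_1(n)=n^2/2+O(n)$ and $c_2(n)=\Theta(n^4)$.*

*Proof.* We first prove the upper bounds. A gap between consecutive components of $\mathcal R_\alpha$ has either two endpoints, both zeros of (10), or consists of one zero with positive values on both sides. In either case it contains at least two zeros, counted with multiplicity. There are therefore at most $n^2/2$ gaps.

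Every component of $\mathcal R$ is open in $\Pi$, and so meets $\{u>0\}$. By Lemma 2.1, $\mathcal R\cap\{u>0\}$ is both open and closed in

$$\{(u,t)\in\mathbb R^2:\ u\,\varphi(u,t)\ne0\}.$$

Warren's bound [15, Theorem 2] shows that the complement of the zero set of a polynomial of degree at most $d$ in $\mathbb R^2$ has at most $6(2d)^2$ components. Taking $d=n^2+1$ gives the upper bound in (b).

For the lower bounds it suffices to use order $2m+1$. Indeed, by (3) the scalar pair $(1,i)$ converges on all of $\Pi$, and it can be added as a direct summand.

Apply Lemma 2.3 with $L=2$, $n_1=n_2=m$, $r=1$, $\Psi_1=\Psi_2=e$, $D_{12}=\Delta^{1/2}$ and $E_j=\kappa_jI$. Let $X_j$ and $a_j$ be given by Lemma 2.5 for intervals $J_j$ to be specified. Then

$$\ell(F_j)=a_j(h_j)-\kappa_jt,\qquad h_1=t^2-\frac u4,\qquad h_2=-4t^2-\frac u2. \tag{11}$$

To prove (a), scale so that $\alpha=1$ and $u=1+2t$. Then

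$$h_1=\big(t-\tfrac14\big)^2-\tfrac5{16},\qquad h_2=-4\big(t+\tfrac18\big)^2-\tfrac7{16}.$$

The function $h_1$ takes each value in $J_1=(-\frac5{16},-\frac14)$ exactly twice, both times with $0<t<\frac12$. The function $h_2$ takes each value in $J_2=(-\frac12,-\frac7{16})$ exactly twice, both times with $-\frac14<t<0$. So the nonnegative function $\min_ja_j(h_j)$ has exactly $2m(m-1)$ zeros in $(-\frac14,\frac12)$. Choose a test point in each of the $2m(m-1)+1$ complementary subintervals.

Take $\kappa_1=\kappa$ and $\kappa_2=-\kappa$, with $\kappa>0$. By (11), $\min_j\ell(F_j)$ is negative at each of the zeros. For small $\kappa$ it is positive at each test point. Apply (7) on the finite set of all these points. For small $\varepsilon$ we obtain $\rho>1$ at the zeros and $\rho<1$ at the test points. The test points thus lie in different components of $\mathcal R_1$.

To prove (b), note that $(u,t^2)\mapsto(h_1,h_2)$ is an invertible linear map. Hence $(h_1,h_2)$ maps $\{u>0,\ t>0\}$ homeomorphically onto an open set. Choose $J_1\times J_2$ inside this set. The zeros of $a_1$ and $a_2$ determine a grid with $\big(m(m-1)/2-1\big)^2$ closed rectangular cells in $J_1\times J_2$.

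Take $\kappa_1=\kappa_2=\kappa>0$. By (11), $\min_j\ell(F_j)$ is negative on the boundary of every cell. For small $\kappa$ it is positive at every centre. Apply (7) on the compact set corresponding to these boundaries and centres. For small $\varepsilon$, each centre belongs to $\mathcal R$, while the boundary of its cell does not meet $\mathcal R$. The centres therefore lie in different components. □

Passing to real matrices shows that the orders of growth $n^2$ and $n^4$ also hold for real pairs of even order.

The pairs obtained from Lemma 2.3 have $\rho$ close to $1$ on $Q$. Our last theorem shows that narrow features force this behaviour, whatever the order of the matrices.

**Theorem 2.4.** *Let $\alpha,\beta_0,r>0$ and $0<w<1$. Suppose that an admissible pair satisfies $\rho(\alpha,\beta)\le r$ for all real $\beta$ with $w\beta_0/2\le|\beta-\beta_0|\le\beta_0/2$. Then*

$$\rho(\alpha,\beta_0)\le r^{1-\omega}C_0^{\,\omega},\qquad \omega=\frac4\pi\arctan w,\qquad C_0=\Big(2+\frac{3\beta_0}{2\alpha}\Big)\Big(4+\frac{2\alpha}{\beta_0}\Big).$$

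*Proof.* The matrix $M(\alpha,\beta)$ is holomorphic in $\beta$ for $\operatorname{Re}\beta>0$, and is similar to

$$\big((\alpha+\beta)(\alpha I+N)^{-1}-I\big)\big((\alpha+\beta)(\beta I+S)^{-1}-I\big).$$

The two resolvents have norms at most $1/\alpha$ and $1/\operatorname{Re}\beta$. Hence $\rho(M(\alpha,\beta))\le C_0$ on the complex disc $|\beta-\beta_0|\le\beta_0/2$.

Put $\zeta=2(\beta-\beta_0)/\beta_0$, and let $\Omega$ be the open unit disc with the real segments $w\le|\zeta|<1$ removed. The function $\zeta+1/\zeta$ maps $\Omega$ conformally onto the exterior of $[-w-1/w,\ w+1/w]$ in the Riemann sphere. It sends $0$ to $\infty$ and the unit circle to $[-2,2]$. By the arcsine law, the harmonic measure of the circle in $\Omega$ at $0$ is

$$\frac2\pi\arcsin\frac{2}{w+1/w}=\omega.$$

By Vesentini's theorem [14], the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Here it is at most $\log C_0$ on the circle and at most $\log r$ on the slits. The two-constants theorem [11] bounds its value at $0$ by $\omega\log C_0+(1-\omega)\log r$. □

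Fix $\beta_0/\alpha$ and let $w\to0$. If the iteration converges on the two flanking intervals, then $\rho(\alpha,\beta_0)\le1+O(w)$. If it diverges at $\beta_0$, then the maximum of $\rho$ on these intervals is at least $1-O(w)$. Thus the factor $c$ in Theorem 2.1 cannot be bounded in terms of $Q$, $\tau$ and $\max|f|$ alone.

## 3 Numerical Example

The following example can be checked by hand. Let $\alpha=1$ and

$$A=\begin{pmatrix}1&4\\-4&41\end{pmatrix},\qquad N=\begin{pmatrix}1&0\\0&41\end{pmatrix},\qquad S=\begin{pmatrix}0&4\\-4&0\end{pmatrix}.$$

By (3), $\delta(1,\beta)<1$ exactly for $353/1747<\beta<47/13$. On the other hand, (5) gives

$$\det G=\frac{(5\beta-23)(29\beta-175)}{228},\qquad \operatorname{tr}G=\frac{67\beta+647}{57}.$$

Hence

$$\mathcal R_1=\Big(0,\frac{23}5\Big)\cup\Big(\frac{175}{29},\infty\Big).$$

The best values of $\beta$ lie beyond the gap. To see this, use

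$$\det(I-M)=\frac{57(1+\beta)^2}{84(\beta^2+16)},\qquad \det M=\frac{17(\beta-1)(\beta-41)}{84(\beta^2+16)}.$$

For $0<\beta\le2$ we get $(1-\rho)^2\le\det(I-M)<4/9$. For $2\le\beta<23/5$ we get $\rho^2\ge|\det M|>1/9$. So $\rho>1/3$ throughout the first interval, whereas

$$\rho(1,41)=\frac{500}{1697}<0.3.$$

For comparison, the NSS value is $\rho(1,1)=100/119$. A search that starts at $\beta=\alpha$ and stops when the iteration first diverges misses the best parameters.

If the entry $41$ is replaced by $33$, then $\det G=(11\beta-57)^2/196$ and $\operatorname{tr}G=(51\beta+527)/49$. The iteration then converges for every $\beta>0$ except the single value $57/11$.

## 4 Conclusion

The eigenvalues of $N$ and $S$ guarantee convergence of the ANSS method exactly on the connected region (3). The true region need not resemble it. On compact parameter sets, convergence and divergence can be prescribed freely away from the line $\alpha=\beta$. For fixed $\alpha>0$, every finite union of open intervals whose union contains $\alpha$ is the exact set of convergent $\beta$ for some real matrix. In order $n$, complex matrices can have $n^2/2+O(n)$ such intervals and $\Theta(n^4)$ components in the parameter plane, and no more. A theorem asserting that the convergence region is connected, or that the spectral radius is unimodal in $\beta$, therefore needs hypotheses beyond positive definiteness of $A$ and normality of $N$.
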